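# Random Matrix Limits and the Calogero–Sutherland Vacuum: A Converse to the Current–Density Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which states of a one-dimensional gas obey the current–density mapping of Taniguchi, Shastry and Altshuler. The states considered are those whose wave function is locally the Jastrow factor of exponent $\lambda$ times a positive $C^2$ function. The mapping is imposed with its contact term and with arbitrary density insertions. For every $\lambda>0$, the solutions are exactly the mixtures of the empty state, the bulk limit $\mathrm{Sine}_{2\lambda}$ and the soft-edge limit $\mathrm{Airy}_{2\lambda}$ of random matrix theory, up to affine changes of coordinate. No translation invariance, growth bound or energy bound is assumed. It follows that both limits have trivial tail and carry irreducible representations of the local current algebra. Among the irreducible, translation-invariant states of this class with finite positive density, the mapping at separated points alone singles out the Calogero–Sutherland ground state.

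---

The eigenvalues of a large random matrix have two standard local limits. Take the Gaussian ensemble with weight

$$\prod_{i<j}|x_{ij}|^\beta\,\exp\Big(-\frac\beta4\sum_{i=1}^N x_i^2\Big),\qquad x_{ij}=x_i-x_j,\quad\beta>0. \tag{1}$$

The points $\sqrt N x_i/\pi$ converge in law to the bulk process $\mathrm{Sine}_\beta$, normalized here to density one [1]. The points $N^{1/6}(2\sqrt N-x_i)$ converge to the soft-edge process $\mathrm{Airy}_\beta$ [2]. Both limits are infinite configurations without multiple points.

The bulk process also describes the ground state of the Calogero–Sutherland model (CSM) in the thermodynamic limit, at coupling $\lambda=\beta/2$ [3,4]. Taniguchi, Shastry and Altshuler [5] found that this state obeys, for every $\lambda$,

$$\langle j(r)j(r')\rangle=-\frac{\lambda}{2(r-r')^2}\,\langle\rho(r)\rho(r')\rangle,\qquad r\ne r'. \tag{2}$$

We set $\hbar$ and the particle mass to one. Their proof uses the factorization $H=\frac12\sum Q_i^\dagger Q_i$ and the commutators $M_{ij}=[Q_i,Q_j^\dagger]$, which on the line are

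$$M_{ij}=-\frac\beta{x_{ij}^2}\quad(i\ne j),\qquad M_{ii}=\sum_{j\ne i}\frac\beta{x_{ij}^2}. \tag{3}$$

They note that correlators with further density operators can be treated in the same way. We ask the converse question: does the mapping force random matrix statistics?

Several earlier results bear on this. Dereudre, Hardy, Leblé and Maïda [6] proved Dobrushin–Lanford–Ruelle (DLR) equations for $\mathrm{Sine}_\beta$ and left their uniqueness open. The case $\beta=2$ was studied in [7]. Erbar, Huesmann and Leblé [8] characterized $\mathrm{Sine}_\beta$ as the unique stationary minimizer of a free energy. Huang and Zhang [9] characterized the edge dynamics given Airy-like asymptotics. Bourgade and Huang [10] have announced a characterization of each limit by its own hierarchy of loop equations, for rational $\beta$. In these characterizations the bulk or edge behavior is prescribed, whereas below it is a conclusion.

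Representations of the algebra of $\rho$ and $j$ in infinite gases go back to [11]. They differ from the chiral representations used for the CSM in [12]. Their irreducibility is tied to tail triviality, which is known for determinantal processes, hence for $\beta=2$ [13]. Tail triviality also governs the ergodicity of the dynamics [14].

We now fix the setting. A *state* is a probability law $\mu$ on locally finite sets $\gamma\subset\mathbb R$. For a bounded open interval $I$, let $\mathcal F_I$ be generated by $\gamma\setminus I$ and the number $n=|\gamma\cap I|$. Call the state *regular* if, for every $I$, the particles in $I$ almost surely have a conditional density $\psi_I^2$ given $\mathcal F_I$, with

$$\psi_I=\prod_{i<j}|x_{ij}|^\lambda\,e^{-W/2},\qquad W\in C^2(\bar I^{\,n})\ \text{symmetric}. \tag{4}$$

The *local current algebra* acts unitarily on $L^2(\mu)$. Densities act by multiplication by $\exp(i\sum f(x_i))$. Compactly supported diffeomorphisms act by moving the particles, with the square root of the Radon–Nikodym derivative as a factor. Their generators are the smeared currents, which act on wave functions as

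$$J(f)=-i\sum_i\big[f(x_i)\partial_i+\tfrac12f'(x_i)\big].$$

Write $\langle\cdot\rangle_I$ for averages in $\psi_I$, and $f_i=f(x_i)$. A regular state *obeys the mapping* if, for every $I$, almost surely

$$4\,\langle J(f)\,G\,J(g)\rangle_I=\langle G\,\mathcal E(f,g)\rangle_I, \tag{5}$$

$$\mathcal E(f,g)=\beta\sum_{i<j}\frac{(f_i-f_j)(g_i-g_j)}{x_{ij}^2}+\sum_if_i'g_i'. \tag{6}$$

Here $f,g\in C_c^\infty(I)$ are arbitrary real functions, and $G$ is any bounded function of the particles outside their supports. The sums run over all of $\gamma$, and the first equals $\sum f_iM_{ij}g_j$. If (5) is required only for disjoint supports, we speak of the mapping *at separated points*. That is Eq. (2) with density insertions.

**Theorem 1.** *Let $\lambda>0$ and $\beta=2\lambda$. A regular state obeys the mapping if and only if it is a mixture of the following states:*

- *the empty state;*
- *$\mathrm{Sine}_\beta$, rescaled to any density $\rho>0$;*
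- *the image of $\mathrm{Airy}_\beta$ under any map $x\mapsto\alpha x+s$ with $\alpha\ne0$.*

*The listed states are exactly the solutions whose representation of the current algebra is irreducible.*

**Theorem 2.** *Let a regular state be irreducible and translation invariant, with mean density $0<\rho<\infty$. If it obeys the mapping at separated points, it is $\mathrm{Sine}_\beta$ at density $\rho$.*

Some homogeneity is needed in Theorem 2, because the mapping at separated points holds in any smooth external potential. Smoothness of $W$ across the diagonals is also used, since (5) cannot detect a factor $\exp(-\sum|x_{ij}|)$.

The reason that only two phases occur is simple. The mapping makes the squared electric field of the particles nearly an entire function, and it forces that function to grow less than quadratically. The function is therefore $az+b$. A constant gives the bulk and a nonconstant function gives the edge (Table I).

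The proof has to justify this with no a priori estimates, and then show that $(a,b)$ determines the state. It borrows the change of variables and loop equation of [15], the Mermin–Wagner argument of [16], and comparison with a shifted configuration at the edge as in [9]. The convexity argument in the bulk is in the spirit of [8,17].

To prove the theorems, we first rewrite the mapping as a differential equation. Put $F_i=\partial_i\log\psi_I^2$, $H_{ij}=-\partial_iF_j$ and

$$A_f=\sum_i\,(f_iF_i+f_i'), \tag{7}$$

so that $J(f)\psi_I=-\frac i2A_f\psi_I$. With $\partial_f=\sum f_i\partial_i$, integration by parts gives $\langle GA_fX\rangle_I=-\langle G\,\partial_fX\rangle_I$. Also $\partial_fA_g=A_{fg'}-\sum f_iH_{ij}g_j-\sum f_i'g_i'$, and $\langle GA_{fg'}\rangle_I=0$. Hence every regular state satisfies

$$4\langle J(f)GJ(g)\rangle_I=\langle GA_fA_g\rangle_I=\Big\langle G\Big(\sum f_iH_{ij}g_j+\sum f_i'g_i'\Big)\Big\rangle_I. \tag{8}$$

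Compare (5) with (8). Take $f,g\ge0$ with small disjoint supports, and let $G$ confine $n-2$ particles near prescribed points outside them. This gives $\partial_i\partial_jW=0$ for $i\ne j$.

Next take $f=g$. The right side of (8) is finite, so (5) forces $\sum_{x\in\gamma}(1+x^2)^{-1}<\infty$. Confining $n-1$ particles outside the support then gives $H_{ii}=M_{ii}$. Thus the mapping is equivalent to

$$W=\sum_iw_I(x_i),\qquad w_I''(x)=\kappa+\beta\sum_{y\in\gamma\setminus I}\frac1{(x-y)^2}, \tag{9}$$

with $\kappa=0$. We keep a nonrandom constant $\kappa$ for later use.

When $I$ contains a particle, define $m(z)=\sum_{x\in\gamma\cap I}(x-z)^{-1}+w_I'(z)/\beta$, continued analytically. Consistency of conditional laws shows that $m$ does not depend on $I$. It has the form

$$m(z)=c+\frac{\kappa z}\beta+\sum_{x\in\gamma}\Big(\frac1{x-z}-\frac x{1+x^2}\Big),\qquad c\in\mathbb R. \tag{10}$$

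Call a random function (10), with $\gamma\neq\emptyset$, a *Gibbs field* if the following holds for every $I$. Given $n$ and $m_I=m-\sum_{x\in\gamma\cap I}(x-z)^{-1}$, the particles in $I$ have density proportional to

$$\prod_{i<j}|x_{ij}|^\beta\prod_ie^{-w(x_i)},\qquad w'=\beta m_I. \tag{11}$$

We do not require $c$ to be a function of $\gamma$. The force $F_i$ is $-\beta$ times the constant term in the Laurent series of $m$ at $x_i$. Theorem 1 will follow from the next statement.

**Proposition.** *Let $m$ be a Gibbs field with $\kappa=0$.*

*(i) Almost surely there are real $a,b$ such that $m(z)^2-az-b\to0$ as $\operatorname{Im}z\to\infty$ on every vertical line. For every $I$, they are functions of $m_I$.*

*(ii) Suppose $(a,b)$ is nonrandom. Then either $a\ne0$, or $a=0$ and $b<0$. The law of $m$ is determined by $(a,b)$, and $m_I$ is a function of $\gamma\setminus I$.*

The basic estimate is an exponential form of the mapping, valid for any $\kappa$. Let $f\in C_c^\infty(I)$ be real with $|f'|\le\frac12$. Let $R_f$ be the density (11) at the points $x_i+f_i$, times $\prod(1+f_i')$, divided by the density at the points $x_i$. A change of variables gives

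$$\mathbb E\big[X\big((\mathrm{id}+f)\gamma\big)R_f\big]=\mathbb E\,X(\gamma)$$

for bounded $X$. Apply $\log(1+u)\ge u-u^2$, valid for $|u|\le\frac12$, to each $f_i'$ and each $(f_i-f_j)/x_{ij}$, including pairs with one exterior particle. We obtain

$$\log R_f\ge A_f-\mathcal E_f,\qquad \mathbb E\,e^{A_f-\mathcal E_f}\le1,\qquad \mathcal E_f=\mathcal E(f,f)+|\kappa|\sum_if_i^2. \tag{12}$$

To remove the support condition, insert (10) in (7) and symmetrize. With $\hat f=(1+x^2)f$,

$$A_f=\sum_i\Big[f_i'+f_i\Big(\frac{\beta x_i}{1+x_i^2}-\beta c-\kappa x_i\Big)\Big]+\beta\sum_{i<j}\frac{(1+x_ix_j)(\hat f_i-\hat f_j)}{x_{ij}(1+x_i^2)(1+x_j^2)}. \tag{13}$$

Suppose $f=O(|x|^{-3})$ and $f'=O(|x|^{-4})$. Then $(1+xy)(\hat f(x)-\hat f(y))/(x-y)$ is bounded, so (13) converges absolutely and defines $A_f$. The squared difference quotient of $f$ is at most $C(1+x^2)^{-1}(1+y^2)^{-1}$. These bounds are uniform under smooth cutoffs at a scale tending to infinity. Dominated convergence and Fatou's lemma therefore extend (12) to all such smooth $f$ with $|f'|\le\frac13$.

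From now on write

$$z=r+i\eta,\qquad h=\sum_i\frac{\eta^2}{|x_i-z|^2},\qquad \ell(z)=\log(3+|z|).$$

Since $c=\operatorname{Re}m(i)$, translating and rescaling (13) gives

$$A_f=-\sum_if_i\big[\beta\operatorname{Re}m(z)+\kappa(x_i-r)\big]+O\big((h+h^2)/\eta\big) \tag{14}$$

for $f(x)=\varphi((x-r)/\eta)$, where $\varphi$ is a fixed function with the above decay.

We turn to part (i) of the Proposition, so $\kappa=0$ and $h=\eta\operatorname{Im}m(z)$. Extend $A_f$ linearly to complex $f$, and set $P=m^2+(2/\beta-1)m'$. For a finite configuration, comparison of principal parts gives

$$P(z)=-\frac2\beta A_{1/(x-z)}+\text{const}. \tag{15}$$

Take the second divided difference at $z,z,\zeta$, where $\zeta\in\{z,\bar z\}$:

$$P[z,z,\zeta]=-\frac2\beta A_{f_{z,\zeta}},\qquad f_{z,\zeta}(x)=\frac1{(x-z)^2(x-\zeta)}.$$

This identity extends to infinite $\gamma$ by truncating (10) and (13) at fixed $c$.

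The difference quotient of $f_{z,\zeta}$ is at most $3\eta^{-2}|x-z|^{-1}|y-z|^{-1}$ in modulus. For $0<s\le1$ and $\epsilon\in\{\pm1,\pm i\}$, the function $f=\frac19s\eta^4\operatorname{Re}(\epsilon f_{z,\zeta})$ therefore has $|f'|\le\frac13$ and $\mathcal E_f\le Cs^2h^2$. Sum (12) over $\epsilon$ and integrate over $s\in(0,1]$. Inside the expectation keep only the best $\epsilon$ and the range $\frac12\le s(1+h)\le1$. The result is

$$\mathbb E\,\Xi(z,\zeta)\le C,\qquad \Xi(z,\zeta)=\frac1{1+h}\exp\frac{\eta^4\,|P[z,z,\zeta]|}{C(1+h)}, \tag{16}$$

with $C$ depending only on $\beta$.

In particular $Z=\int_{\eta>0}\Xi(z,z)(1+|z|)^{-3}d^2z$ has finite mean. Put $K=\log(3+Z+|m(i)|)$. On the disc of radius $\eta/2$ about $z$, both $\eta$ and $h$ vary by bounded factors, and the average of $\Xi$ is at most $CZ(1+|z|)^3\eta^{-2}$. Moreover $h\le C(1+|z|)^2|m(i)|$. Jensen's inequality and the subharmonicity of $|P''|$ now give

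$$|P''(z)|\le CK\ell(z)\big(\eta^{-4}+\eta^{-3}\operatorname{Im}m(z)\big),\qquad \eta\ge(1+|r|)^{-1/4}. \tag{17}$$

Along the two sequences $z=ik$ and $z=-k+i$, with integer $k\to\infty$, (16) and the Borel–Cantelli lemma also give, almost surely,

$$P[z,z,\bar z]=O\big(\eta^{-4}(1+h)\log k\big). \tag{18}$$

Let $\eta\to\infty$ in a vertical strip. Since $\operatorname{Im}m/\eta$ decreases in $\eta$, (17) gives $P''=O(\eta^{-2}\log\eta)$. So $P'$ has a limit $a$, and $P=O(\eta)$. Since $|m'|\le\operatorname{Im}m/\eta$, it follows that $m=O(\eta^{1/2})$. A second use of (17) gives

$$P'=a+O(\eta^{-3/2}\log\eta),\qquad P=az+b+o(1)$$

for some $b$. At $z=i\eta$ we then have

$$2i\eta\,P[z,z,\bar z]=P'(z)-\frac{\operatorname{Im}P(z)}\eta=i\operatorname{Im}a-\frac{\operatorname{Im}b}\eta+o(1/\eta).$$

By (18) the left side is $o(1/\eta)$ along the integers, so $a$ and $b$ are real. Finally $P-m^2\to0$ and $m^2-m_I^2\to0$. This proves (i).

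For part (ii) we need the positions of distant particles. Under $x\mapsto\alpha x+s$ the field becomes $\alpha^{-1}m((z-s)/\alpha)$, which is again a Gibbs field. We may thus assume one of two cases:

- the *bulk case*, $a=0$, where we set $B(z)=1$;
- the *edge case*, $(a,b)=(-1,0)$, where we set $B(z)=(1+|z|)^{1/2}$.

Constants may now depend on $b$. In the domain $\eta\ge\eta_0(r)=B(r)^{-1/2}$, two integrations of (17) give

$$|m^2-az-b|\le CK\int_\eta^\infty\ell(r+is)\Big(\frac1{s^3}+\frac{|m(r+is)|}{s^2}\Big)ds+\frac{C|m(z)|}\eta. \tag{19}$$

For fixed $r$ let $Y=\sup_{\eta\ge\eta_0}|m|/B$, which is finite. The right side of (19) is at most $CK(1+Y)\ell(z)B(z)/\eta$. Dividing by $B(z)^2$ gives $Y^2\le C+CK(1+Y)\ell(r)$. Therefore

$$|m(z)|\le CK\ell(r)B(z),\qquad |m^2-az-b|\le CK^2\ell(z)^2B(z)/\eta. \tag{20}$$

At $z=i$ the first bound reads $|m(i)|\le CK$. It follows that $K\le C\log(3+Z)$, so *$K$ has all moments*.

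In the bulk case the law of $\gamma$ is automatically translation invariant. By (20) at $r=0$, the shell $2^k\le1+|x|<2^{k+1}$ contains at most $CK2^k$ particles. Fix $t\in\mathbb R$ and take

$$f(x)=t\,\varphi\big(T^{-1}\log(1+x^2)\big),$$

where $\varphi$ is smooth, equals $1$ on $(-\infty,1]$ and vanishes on $[2,\infty)$. Between shells $j\le k$ the difference quotient of $f$ is at most $C(1+k-j)2^{-k}/T$, and it vanishes unless $j\le CT$. Hence $\mathcal E_f\le CK^2/T$. By (12),

$$\mathbb E\big(\sqrt{R_f}-\sqrt{R_{-f}}\big)^2\le2-2\,\mathbb Ee^{-\mathcal E_f}\longrightarrow0\qquad(T\to\infty),$$

so $\mathbb E|R_f-R_{-f}|\to0$. For a bounded local observable $X$ and large $T$,

$$\mathbb E[X(\gamma+t)R_f]=\mathbb EX(\gamma),\qquad \mathbb E[X(\gamma+t)R_{-f}]=\mathbb EX(\gamma+2t).$$

The two right sides must agree, which is translation invariance.

If $b\ge0$ in the bulk case, then $\operatorname{Im}m(i\eta)\to0$, so $\gamma$ has density zero. By the ergodic theorem this is impossible for a nonempty stationary process. Thus $b<0$, and we rescale to $b=-\pi^2$.

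Let $m_0=i\pi$ in the bulk case and $m_0=i\sqrt z$ in the edge case. For $r\ge0$ and $\eta\ge\eta_0$ we have $|m+m_0|\ge\operatorname{Im}m_0\ge B/C$. Hence (20) gives $|m-m_0|\le CK^2\ell(z)^2/\eta$. In particular $m_I-m_0\to0$ at $i\infty$. This fixes the additive constant in $m_I$, so $m_I$ is a function of $\gamma\setminus I$.

The number of particles in $(0,r)$ is $\pi^{-1}\operatorname{Im}\int m\,dz$, taken from $0$ to $r$ along three sides of a rectangle of height $1+r$. Above height $\eta_0$ we use the bound on $m-m_0$. For the two end pieces we use

$$\Big|\int_0^{\eta_0}\operatorname{Re}m(r+is)\,ds-\eta_0\operatorname{Re}m(r+i\eta_0)\Big|\le\pi\eta_0\operatorname{Im}m(r+i\eta_0).$$

For each particle this is the inequality $|\theta-\sin\theta\cos\theta|\le\pi\sin^2\theta$, with $|\theta|\le\pi/2$. Together with (20), it yields

$$\Big|\,|\gamma\cap(0,r)|-\frac1\pi\int_0^r\operatorname{Im}m_0(x)\,dx\Big|\le CK^2\ell(r)^3B(r)^{1/2}. \tag{21}$$

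In the bulk case the same argument applies to the negative half-line.

We shall also use (11) for a finite block $\Lambda$ of consecutive particles, provided that moving the block between its neighbors does not change the labels. Given $m_\Lambda=m-\sum_{i\in\Lambda}(x_i-z)^{-1}$, the ordered block has density (11) between its neighbors, with $w'=\beta m_\Lambda$. To see this, condition the finite-dimensional density in $(-L,L)$ on the other particles, and let $L\to\infty$.

Consider uniqueness in the edge case. We first exclude particles far to the left. On the connected set where $\eta\ge1$ and $|z|$ is large, (20) shows that $m/m_0$ is close to $\pm1$. The sign is $+$, because it is so on the imaginary axis. At $z=-k+i$ we therefore have $\operatorname{Re}m\sim-\sqrt k$ and $h=O(\log^2k)$. Apply (14) and (18) to $f=\operatorname{Im}f_{z,\bar z}=|x-z|^{-4}$. They give

$$\sum_i|x_i-z|^{-4}=O(k^{-1/2}\log^4k).$$

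So for large $k$ no particle lies within distance one of $-k$. We can label the particles $x_1<x_2<\cdots$, and (21) gives, almost surely,

$$x_k=(3\pi k/2)^{2/3}+o(1). \tag{22}$$

Take independent samples of two edge solutions, with particles $x_k$ and $y_k$. Shift the second by $\delta>0$ and call its field $\tilde m$. Then

$$m(z)-\tilde m(z)=\sum_k\Big(\frac1{x_k-z}-\frac1{y_k+\delta-z}\Big),$$

because the two sides have the same derivative and both vanish at $i\infty$. By (22), with probability tending to one as $n\to\infty$, we have $x_k\le y_k+\delta$ for all $k>n$. On this event the potentials of the blocks $\{1,\dots,n\}$ satisfy $w'\ge\tilde w'$ on $(-\infty,x_{n+1})$.

The Holley–Preston theorem [18] states that if two probability densities on $\mathbb R^n$ satisfy

$$p(x\wedge y)\,q(x\vee y)\ge p(x)\,q(y),$$

then every bounded increasing function has at least as large a mean under $q$ as under $p$. The two block densities satisfy this hypothesis factor by factor. For the pair factors it holds because $(x_j-x_i)_+^\beta$ is a log-concave function of a difference. For the one-body factors it follows from $w'\ge\tilde w'$.

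Letting $n\to\infty$ gives $\mathbb EX(x)\le\mathbb EX(y+\delta)$ for every bounded, continuous, increasing $X$ of finitely many coordinates. Now let $\delta\to0$ and exchange the two solutions. Their laws coincide.

Uniqueness in the bulk case needs a different comparison, because our bound on the displacements does not tend to zero there. Label the particles so that $x_{-1}<0\le x_0$. By (21),

$$|x_k-k|\le S\,\ell(k)^3\qquad(k\in\mathbb Z), \tag{23}$$

where $S\ge1$ has all moments. Comparison with $-\pi\cot\pi z$ at $i\infty$ shows that $m(z)=\lim_{L\to\infty}\sum_{|k|\le L}(x_k-z)^{-1}$.

We need one bound on the gaps $d_k=x_{k+1}-x_k$. For $k\ge0$ and $0<\theta<\beta$, we claim that

$$\|1/d_k\|_{L^{1+\theta}}\le C\ell(k)^2. \tag{24}$$

Let $\chi\ge0$ be smooth, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Write $\chi_j=\chi(x_j-x_k)$ and $U=1+|m(x_k+i)|^2$. At most $5\sqrt U$ particles lie within distance two of $x_k$. For $x_k<x_j<x_k+1$, (10) gives

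$$F_j=\beta\sum_{l\ne j,\ |x_l-x_k|<2}\frac1{x_j-x_l}+O(\sqrt U).$$

The terms with $l\le k$ are positive. After multiplication by $\chi_j$ and summation over $j>k$, the other terms pair into bounded difference quotients of $\chi$. Thus

$$\sum_{j>k}(\chi_jF_j+\chi_j')\ge\beta\,\chi(d_k)/d_k-CU.$$

Integrate by parts along the vector field $(d_k+\delta)^{-\theta}\sum_{j>k}\chi_j\partial_j$, with $\delta>0$. Do this in the block $\{k+1,\dots,k+L\}$ on the event $x_{k+L+1}>x_k+1$, and let $L\to\infty$. There is no boundary term, because the block density vanishes at collisions. We find

$$(\beta-\theta)\,\mathbb E\frac{\chi(d_k)}{(d_k+\delta)^{1+\theta}}\le C\,\mathbb E\frac U{(d_k+\delta)^\theta}.$$

Hölder's inequality bounds $\|(d_k+\delta)^{-1}\|_{1+\theta}$ by $C\|U\|_{1+\theta}$. By (20) and (23), this is at most $C\ell(k)^2$. Letting $\delta\to0$ proves (24).

The comparison uses the theorem of Brenier and McCann [19]. For compactly supported probability densities $p,q$ on $\mathbb R^n$, it provides a convex Lipschitz function $\phi$ whose gradient carries $p$ to $q$. This map is unique $p$-almost everywhere, and its inverse is the corresponding map from $q$ to $p$. Moreover $p=q(\nabla\phi)\det D^2\phi$ holds $p$-almost everywhere, with $D^2\phi$ the pointwise Hessian.

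Suppose also that $p$ and $q$ are bounded and belong to $W^{1,1}(\mathbb R^n)$. Then

$$\int q\log q-\int p\log p=-\int p\log\det D^2\phi\ \ge\ -\int p\,(\operatorname{tr}D^2\phi-n)\ \ge\ \int\nabla p\cdot(\nabla\phi-x).$$

The last step uses that the pointwise Laplacian of a convex function is at most its distributional Laplacian, with mollification of $p$ and Fatou's lemma. Add the same inequality with $p$ and $q$ exchanged. For $x$ distributed by $p$ and $y=\nabla\phi(x)$, we get

$$\mathbb E\,\big(\nabla\log p(x)-\nabla\log q(y)\big)\cdot(x-y)\ge0. \tag{25}$$

Now take two bulk solutions, with particles $x_k$ and $y_k$. Sample their particles outside $\Lambda=\{1,\dots,n\}$ independently, and couple the two blocks as in (25). The block densities vanish on the boundary of their polytopes and have integrable gradients for every $\beta>0$, so (25) applies. Each full configuration keeps its original law.

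Put $u_k=x_k-y_k$ and $c_{ij}=1/(x_{ij}y_{ij})>0$. The two forces on particle $i$ differ by $-\beta\sum_{j\ne i}c_{ij}(u_i-u_j)$. Insert this in (25). Among pairs inside $\Lambda$ keep only nearest neighbors, and for $j\notin\Lambda$ use $u_i(u_i-u_j)\ge u_j(u_i-u_j)$. With $\tilde d_i=y_{i+1}-y_i$, we obtain

$$\mathbb E\sum_{i=1}^{n-1}\frac{(d_i-\tilde d_i)^2}{d_i\tilde d_i}\ \le\ \mathbb E\sum_{i\in\Lambda,\,j\notin\Lambda}|u_j|\,\Big|\frac1{x_{ij}}-\frac1{y_{ij}}\Big|. \tag{26}$$

Let $S$ be the larger of the two constants in (23). Put $\nu=|i-j|$ and $D=CS^2\ell(n)^6$ with $C$ large. There are at most $2\min(\nu,n)$ pairs on the right of (26) with a given $\nu$.

If $\nu>D$, both $|x_{ij}|$ and $|y_{ij}|$ exceed $\nu/2$, and the summand is at most $CS^2\ell(n)^6\ell(\nu)^6/\nu^2$. These pairs contribute at most $CS^2\ell(n)^{13}$. There are at most $2D^2$ remaining pairs, and each contributes at most

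$$CS\,\ell(n)^3\ell(D)^3\big(d_0^{-1}+d_n^{-1}+\tilde d_0^{-1}+\tilde d_n^{-1}\big).$$

By (24) and Hölder's inequality, the right side of (26) is bounded by a power of $\log n$. Hence, for $i$ chosen uniformly in $\Lambda$, the ratio $d_i/\tilde d_i$ tends to one in probability. The same holds jointly for any fixed number of consecutive gaps.

Both processes are stationary with density one. By (21), an average over $i\in\Lambda$ differs by $o(1)$ from $1/n$ times a sum over the particles in $[0,n]$. The expectation of the latter is the Palm expectation. So the two gap sequences have the same Palm law. The Palm law determines a nonempty stationary process, and the Proposition is proved.

It remains to identify the two solutions. The ensemble (1) is a Gibbs field with $m=z/2+\sum(x_i-z)^{-1}$ and $\kappa=\beta/2$. Equation (15) holds for it with the constant replaced by the polynomial $z^2/4-N+1/\beta-1/2$. After the bulk or edge rescaling this becomes a polynomial $\Pi_N$ tending to $-\pi^2$ or to $-z$, respectively.

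Apply (8), with $I=\mathbb R$, to the real and imaginary parts of $1/(x-z)$. It gives $\mathbb E|A_{1/(x-z)}|^2\le C\,\mathbb E(\operatorname{Im}m)^2/\eta^2$. Therefore $\|m^2-\Pi_N\|_{L^2}\le C\|m\|_{L^2}/\eta$, and so, for $\eta\ge1$,

$$\|m(z)^2-\Pi_N(z)\|_{L^2}\le C\,(1+|\Pi_N(z)|)^{1/2}/\eta. \tag{27}$$

In particular $m(i)$ is tight. Along a subsequence the fields converge in law, locally uniformly in the upper half-plane. The limit has nonnegative imaginary part there, and its poles form $\mathrm{Sine}_\beta$ or $\mathrm{Airy}_\beta$. By (27) it has no linear term, so it has the form (10) with $\kappa=0$.

Realize the convergence almost surely, and let $I$ have endpoints that are almost surely not particles. Then $n$ is eventually constant, and $m_I$ converges uniformly on $\bar I$. The densities (11) converge in $L^1$, so the limit has the Gibbs property in $I$ and in its subintervals. Such intervals exhaust the line. The limit is thus a Gibbs field, and (27) shows that $(a,b)=(0,-\pi^2)$ or $(-1,0)$. Since $m_I$ is a function of $\gamma\setminus I$, both limiting processes are regular states obeying the mapping.

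We can now prove Theorem 1. Let $\mathcal T=\bigcap_L\mathcal F_{(-L,L)}$. Conditioning on $\mathcal T$-measurable quantities does not change the densities (4). Given a solution, condition on whether $\gamma$ is empty, and otherwise on $(a,b)$. By the Proposition and the identification just made, almost every conditional law is one of the listed states. Conversely, the parameters of a listed state can be read from the distant particles by (21) and (22). They are $\mathcal T$-measurable, so every mixture is again a solution.

For any regular state, irreducibility is equivalent to triviality of $\mathcal T$. Indeed, the density operators generate the maximal abelian algebra $L^\infty(\mu)$, so the commutant consists of the functions invariant under compactly supported diffeomorphisms. Those supported in $I$ act transitively on ordered $n$-tuples in $I$, where the density (4) is positive. The invariant functions are therefore exactly the $\mathcal T$-measurable ones, up to null sets.

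Condition a nonempty listed state on an event in $\mathcal T$ of positive probability. The result is a solution with the same $(a,b)$, hence the same state. The event thus has probability one, and the state is irreducible. The empty state is trivially irreducible, and a proper mixture has nontrivial $\mathcal T$. This proves Theorem 1. ∎

For Theorem 2, the mapping at separated points still gives $W=\sum w_I(x_i)$. Finite mean density gives $\sum(1+x^2)^{-1}<\infty$, and irreducibility gives $\gamma\ne\emptyset$ almost surely. For intervals containing a particle, the continuous functions

$$v(x)=w_I''(x)-\beta\sum_{y\in\gamma\setminus I}(x-y)^{-2}$$

are consistent as $I$ grows. They define a $\mathcal T$-measurable function on $\mathbb R$. It is nonrandom by irreducibility and constant by translation invariance. So (9) holds with some $\kappa$.

Take $f(x)=\varphi(x/R)$, where $\varphi\in C_c^\infty$ and $\int x\varphi\,dx=1$. Use (14) at $z=iR$. By (10), $\operatorname{Re}m(iR)=o(R)$. The asymptotic density exists by the ergodic theorem, and it equals $\rho$ because it is $\mathcal T$-measurable. Hence, almost surely,

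$$A_f=-\kappa\rho R^2+o(R^2),\qquad \mathcal E_f=O(R).$$

But (12), applied to $\pm f$, bounds the probability of $|A_f|>\mathcal E_f+R$ by $2e^{-R}$. So $\kappa=0$, and Theorem 1 applies. The only nonempty translation-invariant states in its list are the sine processes. This proves Theorem 2. ∎

Three consequences follow for every $\beta>0$.

First, the tail $\sigma$-field is contained in $\mathcal T$, so $\mathrm{Sine}_\beta$ and $\mathrm{Airy}_\beta$ have trivial tail. By backward martingale convergence, their conditional laws given $\mathcal F_{(-L,L)}$ converge weakly to the unconditioned law as the integer $L\to\infty$, for almost every configuration.

Second, in the representation on $L^2(\mu)$ the supercharges $Q_i$ act as $-i\partial_i$. A function annihilated by all of them is $\mathcal T$-measurable, hence constant. The infinite CSM therefore has a unique supersymmetric vacuum in this representation, at rational and irrational coupling alike.

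Third, the DLR equations of [6] imply (9) with $\kappa=0$ for any stationary process of finite intensity. Every such solution with almost sure density one is thus $\mathrm{Sine}_\beta$, with no assumption on its energy.

In conclusion, among regular states the current–density mapping characterizes the bulk and soft-edge limits of random matrix theory at every positive coupling. The large-scale density profile, translation invariance in the bulk, and irreducibility all follow from it. States with phases, extra nodes, internal degrees of freedom or hard walls lie outside the class (4) and are not classified here.

---

[1] B. Valkó and B. Virág, Invent. Math. **177**, 463 (2009).

[2] J. Ramírez, B. Rider and B. Virág, J. Amer. Math. Soc. **24**, 919 (2011).

[3] B. Sutherland, Phys. Rev. A **4**, 2019 (1971).

[4] R. Killip and M. Stoiciu, Duke Math. J. **146**, 361 (2009); F. Nakano, J. Stat. Phys. **156**, 66 (2014).

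[5] N. Taniguchi, B. S. Shastry and B. L. Altshuler, Phys. Rev. Lett. **75**, 3724 (1995).

[6] D. Dereudre, A. Hardy, T. Leblé and M. Maïda, Comm. Pure Appl. Math. **74**, 172 (2021).

[7] A. I. Bufetov, Funct. Anal. Appl. **54**, 7 (2020); A. B. J. Kuijlaars and E. Miña-Díaz, J. Approx. Theory **243**, 1 (2019).

[8] M. Erbar, M. Huesmann and T. Leblé, Comm. Pure Appl. Math. **74**, 615 (2021).

[9] J. Huang and L. Zhang, arXiv:2411.10586. For $\beta=2$ see also A. Aggarwal and J. Huang, arXiv:2308.11908.

[10] P. Bourgade and J. Huang, *Loop equations characterize random matrix statistics*, preprint (2026).

[11] G. A. Goldin, J. Grodnik, R. T. Powers and D. H. Sharp, J. Math. Phys. **15**, 88 (1974); R. Menikoff, *ibid.* **15**, 1394 (1974); A. M. Vershik, I. M. Gelfand and M. I. Graev, Russian Math. Surveys **30**(6), 1 (1975).

[12] A. L. Carey and E. Langmann, Commun. Math. Phys. **201**, 1 (1999).

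[13] H. Osada and S. Osada, J. Stat. Phys. **170**, 421 (2018); A. I. Bufetov, Y. Qiu and A. Shamov, J. Eur. Math. Soc. **23**, 1477 (2021).

[14] K. Suzuki, Probab. Theory Relat. Fields **188**, 583 (2024).

[15] K. Johansson, Duke Math. J. **91**, 151 (1998); P. Bourgade, K. Mody and M. Pain, Commun. Math. Phys. **390**, 1017 (2022).

[16] J. Fröhlich and C.-E. Pfister, Commun. Math. Phys. **81**, 277 (1981).

[17] T. Funaki and H. Spohn, Commun. Math. Phys. **185**, 1 (1997).

[18] C. J. Preston, Commun. Math. Phys. **36**, 233 (1974); S. Karlin and Y. Rinott, J. Multivariate Anal. **10**, 467 (1980).

[19] Y. Brenier, Comm. Pure Appl. Math. **44**, 375 (1991); R. J. McCann, Adv. Math. **128**, 153 (1997).

**TABLE I.** The nonempty irreducible regular states that obey the mapping.

| Behavior of $m(z)^2$ at $i\infty$ | Random matrix limit | State of the gas |
|---|---|---|
| $-\pi^2\rho^2$, with $\rho>0$ | $\mathrm{Sine}_{2\lambda}$ at density $\rho$ | homogeneous CSM ground state |
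| $-(z-s)/\alpha^3$, with $\alpha\ne0$ | $\alpha\,\mathrm{Airy}_{2\lambda}+s$ | soft edge of the trapped gas |
| a constant $b\ge0$ | none | does not occur |
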